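# The label cost of converting pool-based active learning to random-order streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujii and Kashima converted pool-based active learning methods to random-order streams while losing only a constant factor in utility. We determine how far such a conversion can go toward identifying the true hypothesis. Consider a finite class of VC dimension at most $d$, with noiseless binary labels, whose members a pool-based policy identifies with $k$ queries. For large $k$ and error probability $\delta\le 1/8$, we prove that the worst-case number of labels plus stored items needed in one random-order pass is

$$\exp\Big(\Theta\big(\min\{k,\ d\sqrt{k/\delta}\}\big)\Big).$$

The lower bound holds for finite families of linear separators in $\mathbb R^{2d}$, even if the learner knows the data set and its order in advance. Hence every conversion has superpolynomial cost already in the plane. The upper bound holds for every prior and is attained by a threshold rule that stores no items. For $2\le P\le k/(64d)$ independently shuffled passes and $\delta=1/8$, the cost is $\exp(\Theta(\sqrt{dk/P}))$ up to factors polynomial in $k$.

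## 1 Introduction

An active learner saves labels by choosing which items to query. In the pool-based setting it may query any item at any time. In the stream-based setting it may query only the item that has just arrived and the few items it has kept.

Fujii and Kashima [8] connected the two settings through policy-adaptive submodularity. On a random-order stream, their algorithms `AdaptiveStream` and `AdaptiveSecretary` obtain at least $0.16$ and $0.08$ times the utility of the best pool-based policy with the same budget. The utilities they cover include version space reduction, the objective of generalized binary search.

A constant fraction of this utility is far from identification, since one balanced query already removes half of the version space. The pool-based greedy policy identifies hypotheses because its guarantee improves rapidly with the budget: with $B$ labels it obtains a $1-\mathrm e^{-B/k}$ fraction of the optimum for $k$ labels [9]. Can the stream-based guarantees be strengthened in the same way? If $k$ labels identify the hypothesis in a pool, how many are needed when that pool is presented in a random order?

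We show that no such strengthening is possible with small memory, and we answer the second question up to constant factors in the exponent. For finite classes with noiseless binary labels, our contributions are as follows.

- We construct instances of VC dimension at most $d$ on which generalized binary search uses at most $k$ labels, while every one-pass learner with error probability $\delta\le1/8$ needs $\exp(\Omega(\min\{k,d\sqrt{k/\delta}\}))$ labels or stored items.
- We prove a matching upper bound for every class of VC dimension at most $d$ and every prior. For constant $d$ and $\delta$, the cost is therefore $\exp(\Theta(\sqrt k))$.
- We extend both bounds to independently shuffled passes. For constant $d$ and $\delta=1/8$, the number of passes necessary and sufficient for polynomial cost is $\Theta(k/\log^2k)$.
- We show that a one-pass learner with $R$ labels and stored items in total can be forced to lose a fraction $\Omega(1/(R\log^4R))$ of the version space utility of a pool-based policy with only $O(\log R)$ labels.

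## 2 Problem Settings

We first describe the learning problem and then the learners to which our bounds apply.

### 2.1 Bayesian Active Learning

An *instance* consists of a finite set $V$ of items, a set $\mathcal H$ of distinct functions $V\to\{+1,-1\}$, and a prior $p$ on $\mathcal H$. The true hypothesis $h^*$ is drawn from $p$, and querying $v$ reveals $h^*(v)$. The *version space* $W$ is the set of hypotheses consistent with the answers so far. Generalized binary search greedily maximizes the expectation of the utility $f_{\rm GBS}=1-p(W)$, which is policy-adaptive submodular [8, Proposition A.1].

A pool-based policy is a decision tree whose internal nodes query items. For positive integers $k$ and $d$, we call an instance a *$(k,d)$-instance* if $\mathcal H$ has VC dimension at most $d$ and some decision tree of depth at most $k$ sends distinct hypotheses to distinct leaves. In particular, $|\mathcal H|\le2^k$.

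### 2.2 Stream-based Learners

The items are presented in $P$ passes, each in an independent uniformly random order. After each arrival, a *$(B,M)$-learner* may adaptively query the new item and any items it holds. It then keeps at most $M$ of these items. It makes at most $B$ queries in total and finally outputs a hypothesis. Its *error* is the probability that the output differs from $h^*$, taken over $h^*$, the orders and its own coins.

We place no limit on computation or on other information that the learner remembers. The case $M=0$ is the secretary setting of [8]. When run with budget $B$, `AdaptiveSecretary` is a $(B,0)$-learner and `AdaptiveStream` is a $(B,1)$-learner.

Let $R_P(k,d,\delta)$ be the least integer $R$ such that every $(k,d)$-instance has a $P$-pass $(B,M)$-learner with $B+M\le R$ and error at most $\delta$.

## 3 Layered Prefix Instances

In our hard instances, a hypothesis is a sequence of blocks. A learner must nearly know one block before it can tell which items are useful for the next.

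**Definition 3.1** (Layered prefix instance). *Let $d,D,m$ be positive integers and put $w=dD$. A hypothesis of $\mathcal I(d,D,m)$ is a sequence $(x_1,\dots,x_{m+1})$ of blocks. Block $x_j$ consists of $d$ binary strings $x_{j,1},\dots,x_{j,d}$. These have length $D$ if $j\le m$ and length $1$ if $j=m+1$. The prior is uniform.*

*For $j=1,\dots,m+1$, layer $j$ has an item $(c,a,u)$ for every sequence $c$ of $j-1$ blocks, every $a\in\{1,\dots,d\}$, and every binary string $u$ shorter than $x_{j,a}$. Its label is $+1$ if and only if*

$$(x_1,\dots,x_{j-1})=c\quad\text{and}\quad u1\text{ is a prefix of }x_{j,a}.$$

*We call $c$ the address of the item.*

For $d=1$, the hypotheses are the leaves of a complete binary tree and the items are its internal nodes. Sabato and Hess [14] used a closely related class that reveals its target one bit at a time.

**Proposition 3.2.** *$\mathcal I(d,D,m)$ is an $(mw+d,\,d)$-instance, and generalized binary search identifies each hypothesis with exactly $mw+d=\log_2|\mathcal H|$ queries. The items can be realized as points in $\mathbb R^{2d}$ and the hypotheses as affine linear separators.*

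## 4 Lower Bounds and a Matching Algorithm

This section states the results, and the appendices contain the proofs. Throughout, we write

$$\Lambda=\min\{k,\ d\sqrt{k/\delta}\},\qquad \Gamma=\sqrt{dk/P}.$$

### 4.1 Lower Bounds

The following three theorems use layered prefix instances. They remain true if the learner is told all arrival orders in advance.

**Theorem 4.1.** *Let $k\ge32$, $d\ge1$ and $0<\delta\le1/8$. There is a $(k,d)$-instance of linear separators in $\mathbb R^{2d}$ on which every one-pass $(B,M)$-learner with error at most $\delta$ satisfies*

$$B+M\ge \frac{2^{\Lambda/128}}{2k^2}.$$

**Theorem 4.2.** *Let $P\ge2$ and $64dP\le k$. There is a $(k,d)$-instance of linear separators in $\mathbb R^{2d}$ on which every $P$-pass $(B,M)$-learner with error at most $1/8$ satisfies*

$$B+M\ge\frac{2^{\Gamma/32}}{12k}.$$

The third theorem concerns the utility itself. Let $\mathrm{OPT}_k$ be the largest expected value of $f_{\rm GBS}$ for a pool-based policy with $k$ labels.

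**Theorem 4.3.** *There is a constant $c_0>0$ with the following property. For every integer $R\ge2$, there are $k=O(\log R)$ and a $(k,1)$-instance of linear separators in the plane on which every one-pass $(B,M)$-learner with $B+M\le R$ satisfies*

$$\mathbb E[f_{\rm GBS}]\le\Big(1-\frac{c_0}{R\log^4R}\Big)\mathrm{OPT}_k.$$

*Conversely, for every instance and all $k,B\ge1$, some one-pass $(B,0)$-learner attains $\mathbb E[f_{\rm GBS}]\ge\mathrm{OPT}_k-2k/B$.*

Thus, when $M\le B$, no conversion can guarantee the ratio $1-\mathrm{poly}(k)/B^{1+\varepsilon}$ for any fixed $\varepsilon>0$. The pool-based ratio $1-\mathrm e^{-B/k}$ is in particular unattainable.

### 4.2 Algorithm

Let $\mu$ be the average of $p$ and the uniform distribution on $\mathcal H$, and let $\mu_W$ be $\mu$ conditioned on $W$. Let $q(v|W)$ be the smaller of the probabilities of the two labels of $v$ under $\mu_W$. The algorithm is a thresholded form of the familiar disagreement rule [4, 7]. Our contribution is its analysis.

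---
**Algorithm 1** `ThresholdQuery`

**Input:** A class $\mathcal H$, a prior $p$, a parameter $L\ge1$, and a stream of items.

**Output:** A hypothesis.

1. Let $W:=\mathcal H$ and $\theta:=\mathrm e^{-2L}$.
2. For each arriving item $v$: if $q(v|W)\ge\theta$, query $v$ and delete from $W$ the hypotheses that disagree with the answer.
3. Return a member of $W$ of maximum probability under $\mu$.

---

**Theorem 4.4.** *The following statements hold on every $(k,d)$-instance.*

*(a) For $0<\delta<1$, one pass of* `ThresholdQuery` *with $L=320d\sqrt{k/\delta}$ has error at most $\delta$ and makes at most $(k+1)\mathrm e^{640\Lambda}$ queries.*

*(b) If $P\ge2$ and $64dP\le k$, then $P$ passes with $L=\max\{900\Gamma,\,4\ln(96k)\}$ have error at most $1/8$ and make at most $(k+1)(96k)^8\mathrm e^{1800\Gamma}$ queries.*

Since $\Lambda\ge\sqrt k$, combining these theorems gives the following.

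**Corollary 4.5.** *For all sufficiently large $k$, uniformly in $d\ge1$ and $0<\delta\le1/8$,*

$$\ln R_1(k,d,\delta)=\Theta\big(\min\{k,\ d\sqrt{k/\delta}\}\big).$$

*For fixed $d$ and $P=P(k)$, the quantity $R_P(k,d,1/8)$ is bounded by a polynomial in $k$ if and only if $P=\Omega(k/\log^2k)$.*

Linear separators in $\mathbb R^n$ have VC dimension $n+1$. The same formula, with $n$ in place of $d$, therefore gives the worst case over finite families of linear separators in any dimension $n\ge2$.

## 5 Overview of Theoretical Analysis

For the lower bound, we choose the block length $w$ to be a large multiple of $\log(B+M)$. The items arriving during a fraction of order $d/w$ of a pass leave at least half of a block's bits undetermined, with probability at least $1/2$. During that time the learner is unlikely to query or keep any useful item of a later layer. There are about $k/w$ blocks, so reaching the last layer takes about $kd/w^2$ passes. The last layer has $d$ indispensable items. In a single pass, one of them arrives too early with probability of order $\min\{1,kd^2/w^2\}$.

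For the upper bound, the algorithm cannot follow a pool-based tree, because the items arrive in the wrong order. We use the tree only to define a potential, the sum over its levels of an entropy truncated at $L$. This sum is at most $kL$.

Consider a path of the tree whose posterior probability falls to about $\mathrm e^{-L}$. If there are many fairly balanced items, the ordinary entropy decreases quickly. Otherwise Sauer's lemma shows that such items account for only a small part of this fall, and the rest comes from unlikely answers. Counting the possible positions of these answers shows that, on most such paths, their distances from the end sum to $\Omega(L^2)$. Each unit of distance contributes $\Omega(L/d)$ to the rate at which the potential decreases.

Consequently, the true hypothesis reaches posterior probability $\mathrm e^{-L}$ after about $kd/L^2$ passes. From then on, the algorithm can predict every label that it skips. We bound the damage from earlier skips by orienting a one-inclusion graph [11], which costs the second factor of $d$.

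## 6 Related Work

**Pool-based and stream-based active learning.** The closest work is that of Sabato and Hess [14], who ask how long an i.i.d. stream must be to emulate a pool-based algorithm. They emulate utility-based algorithms of budget $k$ with $O(k)$ expected labels on a stream $O(k)$ times as long as the pool. They also give a classification problem where keeping the same label budget requires $\Omega(k/\log k)$ times as many unlabeled examples. Their journal version introduces learners that know the sequence in advance.

We instead fix the data and let the budget and memory grow. In our model, Theorem 4.2 shows that a nearly linear number of passes remains necessary with any polynomial number of labels and stored items. Theorem 4.4 completes the trade-off.

Gonen et al. [10] separated pool-based learning of halfspaces from the particular stream algorithm of Cohn et al. [4]. Dasgupta [5] analyzed the greedy policy and gave planar pools that are hard even for pool-based learners, whereas our pools are easy for them. Freund et al. [7] analyzed query by committee through information gain, assuming a lower bound on the gain per query. Hopkins et al. [12] studied learners that may query only stored points, using enriched queries. Recent work compares pools with membership queries [16, 18]. Comparing a run with a fixed reference run, as we do in Lemma B.2, is a standard device that also appears in [16].

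**Submodular maximization in streams.** Tang and Yuan [17] obtained constant adaptive ratios in arbitrary order, given semi-policywise submodularity and an estimate of the optimum. For deterministic monotone objectives, $1-1/\mathrm e$ is the optimal ratio in random-order streams with small memory [13], and the limiting ratio in the secretary setting for large budgets [1]. These results concern constant ratios and do not address identification. The positive part of Theorem 4.3 is a standard threshold argument in the style of [2]. Polynomial dependence on the uncovered fraction is also known for streaming set cover in adversarial order [3, 6].

## 7 Concluding Remarks

We determined the worst-case cost of identifying a hypothesis in a random-order stream, in terms of its pool-based cost and the VC dimension. A constant fraction of the pool-based utility survives conversion, as [8] showed. Polynomial label complexity with small memory does not, even in the plane.

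Two questions remain. First, the constants in our exponents are far apart, and the sharp constant is open even for the complete binary tree. Second, our results concern exact identification, and our hard priors are supported on specially chosen separators. Smooth priors, or the weaker goal of small prediction error, may admit a cheaper conversion.

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[2] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. *KDD*, 2014.

[3] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. *SODA*, 2016.

[4] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15, 1994.

[5] S. Dasgupta. Analysis of a greedy active learning strategy. *NIPS*, 2004.

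[6] Y. Emek and A. Rosén. Semi-streaming set cover. *ICALP*, 2014.

[7] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28, 1997.

[8] K. Fujii and H. Kashima. Budgeted stream-based active learning via adaptive submodular maximization. *NIPS*, 2016.

[9] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011.

[10] A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: An aggressive approach. *JMLR*, 14, 2013.

[11] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[12] M. Hopkins, D. Kane, S. Lovett, and M. Moshkovitz. Bounded memory active learning through enriched queries. *COLT*, 2021.

[13] P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao. Cardinality constrained submodular maximization for random streams. *NeurIPS*, 2021.

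[14] S. Sabato and T. Hess. Interactive algorithms: From pool to stream. *COLT*, 2016. Journal version: Interactive algorithms: Pool, stream and precognitive stream. *JMLR*, 18, 2018.

[15] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[16] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[17] S. Tang and J. Yuan. Streaming adaptive submodular maximization. arXiv:2208.08021, 2022.

[18] G. Wang and S. Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.

## A Proofs of the Properties of the Instances

*Proof of Proposition 3.2.* Suppose the observations reveal exactly the blocks $c$ and prefixes $u_1,\dots,u_d$ of the strings of the next block, not all complete. For each incomplete $u_a$, the item $(c,a,u_a)$ is positive with probability $1/2$, and querying it reveals the next bit of that string. Every other item is positive with probability $1$ or with probability at most $1/4$. Generalized binary search selects a most balanced item, so it reveals one bit per query and finishes after $mw+d$ queries.

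For each $a$, encode a hypothesis $h$ by listing its blocks in order, with the $a$th string moved to the front of each block. Let $\gamma_a(h)\in(0,1)$ be the midpoint of the dyadic interval represented by this encoding. An item $(c,a,u)$ is positive exactly when the encoding has a certain prefix. Equivalently, $\gamma_a(h)$ lies in a certain dyadic interval $(\alpha,\beta)$. It never equals an endpoint.

Dyadic intervals are nested or disjoint. Hence no two items with the same $a$ are shattered, and the VC dimension is at most $d$.

Map this item to the point $(\xi_0,\xi_1,\dots,\xi_d,\eta_2,\dots,\eta_d)\in\mathbb R^{2d}$, where

$$\xi_0=-\alpha\beta,\qquad \xi_b=(\alpha+\beta)\mathbf 1[b=a],\qquad \eta_b=\mathbf 1[b=a].$$

Writing $\gamma_b=\gamma_b(h)$, map $h$ to the affine function

$$\xi_0+\sum_{b=1}^d\gamma_b\xi_b+\sum_{b=2}^d(\gamma_1^2-\gamma_b^2)\eta_b-\gamma_1^2.$$

Its value at the point is $-(\gamma_a-\alpha)(\gamma_a-\beta)$, whose sign is the label. $\square$

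## B Proofs of the Lower Bounds

Here and in Appendix C, we generate the orders by giving each item $v$ an independent uniform arrival time $t_{v,r}\in(r-1,r)$ in pass $r$. Actions taken between two arrivals are assigned the time of the earlier one.

Fix $\mathcal I(d,D,m)$ and a $(B,M)$-learner with $B+M\le R$. We tell the learner all arrival times and fix its coins, so that it is deterministic. If it receives answers consistent with no hypothesis, we make it stop. Its limits then hold on every sequence of answers.

Fix a number $s>0$ and put

$$N=2^{w-3sdD^2}.$$

In particular, $N\ge2^{w/2}$ when $s\le1/(6D)$.

Let $V_c$ be the set of items with address $c$. Let $V[c]$ be the set of items whose address extends or equals $c$. Suppose $c$ has fewer than $m$ blocks and $A\subseteq V_c$. Two blocks $x,x'$ are *$A$-equivalent* if hypotheses beginning with $(c,x)$ and $(c,x')$ have the same labels on $A$.

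**Lemma B.1.** *Let $A\subseteq V_c$ be a random set that contains each item with probability at most $s$, and let $x$ be an independent uniform block. With probability at least $1/2$, the $A$-equivalence class of $x$ has size at least $N$.*

*Proof.* Denote the class by $C$. For fixed $A$, the entropy in bits of the labels on $A$ is $\mathbb E_x[\log_2(2^w/|C|)]$. This is at most the sum of the entropies of the individual labels.

For $i=1,\dots,D$, the set $V_c$ has $d2^{i-1}$ items that are positive with probability $2^{-i}$. Each has entropy at most $2^{-i}(i+\log_2\mathrm e)$. Therefore

$$\mathbb E\Big[\log_2\frac{2^w}{|C|}\Big]\le\frac{sd}{2}\sum_{i=1}^D(i+2)\le\frac32sdD^2.$$

The statement follows from Markov's inequality. $\square$

We now define a clock that does not depend on the learner. Write $h^*=(x_1,\dots,x_{m+1})$ and $c_j=(x_1,\dots,x_j)$, and put $\tau_0=0$. For $j=1,\dots,m$, let $A_j$ be the set of items of $V_{c_{j-1}}$ that arrive during $(\tau_{j-1},\tau_{j-1}+s]$. Call block $j$ *slow* if the $A_j$-equivalence class of $x_j$ has size at least $N$. Set $\tau_j=\tau_{j-1}+s$ if it is slow, and $\tau_j=\tau_{j-1}$ otherwise.

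Conditioning on $c_{j-1}$ and the arrival times of the layers before $j$ fixes $\tau_{j-1}$. Under this conditioning, Lemma B.1 applies to $A_j$ and $x_j$. Thus

$$0\le\tau_m\le ms,\qquad \mathbb E[\tau_m]\ge ms/2.\tag{1}$$

Let $Q_t$ consist of the items queried by time $t$ and the items held at time $t$, with $Q_t=Q_P$ for $t>P$. Then $|Q_t|\le R$. Let $G_j$ be the event that $Q_{\tau_j}\cap V[c_j]=\emptyset$.

**Lemma B.2.** *The event $G_j$ is determined by $c_j$ and the arrival times. Moreover, $\mathbb P[G_m]\ge1-mR/N$.*

*Proof.* All hypotheses beginning with $c$ have the same labels outside $V[c]$. For fixed arrival times, their runs therefore coincide until an item of $V[c]$ is queried. Since $\tau_j$ is determined by $c_j$ and the times, this proves the first statement.

The event $G_0$ always holds, so it suffices to show that $\mathbb P[G_{j-1}\setminus G_j]\le R/N$. Fix all times and a value $c=c_{j-1}$ for which $G_{j-1}$ holds. This fixes $\tau_{j-1}$ and $A_j$, while $x_j$ remains uniform. If block $j$ is not slow, then $G_j$ holds, because $\tau_j=\tau_{j-1}$ and $V[c_j]\subseteq V[c]$.

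For each $A_j$-equivalence class $C$ of size at least $N$, define a reference run up to time $\tau_{j-1}+s$ with the following answers:

- Items outside $V[c]$ receive the labels determined by $c$.
- Items of $A_j$ receive the labels common to $C$.
- All other items receive $-1$.

Let $Q^C$ be the set of items queried in this run or held at its end. Call $x\in C$ *exposed* if $Q^C$ meets $V[(c,x)]$. These sets are disjoint for different $x$, so at most $R$ members of $C$ are exposed.

Suppose $x_j\in C$ is not exposed. We check that every answer in the reference run is correct for $h^*$. This is clear outside $V[c]$. By $G_{j-1}$, the run has queried no item of $V_c$ by time $\tau_{j-1}$ and holds none at that time. Hence every item of $V_c$ that it queries belongs to $A_j$ and is answered correctly. Any other queried item lies in $V[(c,x)]$ for some $x\ne x_j$, and its true label is $-1$. The reference run is therefore the true run, and $G_j$ holds.

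There are at most $2^w/N$ classes of size at least $N$. So at most $R2^w/N$ of the $2^w$ values of $x_j$ violate $G_j$. $\square$

**Lemma B.3.** *(a) If $P=1$ and $dms\le1$, the error is at least $dms/6-mR/N$.*

*(b) If $ms=4P$, the error is at least $1/6-mR/N$.*

*Proof.* Given $c_m$, each bit of $x_{m+1}$ affects the label of exactly one item, and these $d$ items form $V_{c_m}$.

(a) Let $Z$ be the number of items of $V_{c_m}$ that arrive by time $\tau_m$. Fix $c_m$ and the times so that $G_m$ holds. These $Z$ items are then never queried, so changing the corresponding bits does not change the run. The conditional success probability is at most $2^{-Z}$.

The arrival times of layer $m+1$ are independent of $(c_m,\tau_m)$, and $\tau_m\le1/d$. Using $\mathrm e^{-y}\le1-2y/3$ for $0\le y\le1/2$ together with (1), we obtain

$$\mathbb E[2^{-Z}]=\mathbb E[(1-\tau_m/2)^d]\le1-\frac d3\,\mathbb E[\tau_m]\le1-\frac{dms}{6}.$$

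By Lemma B.2, the success probability is at most this quantity plus $mR/N$.

(b) By (1), we have $\tau_m\le4P$ and $\mathbb E[\tau_m]\ge2P$. Hence $\mathbb P[\tau_m\ge P]\ge1/3$. If $\tau_m\ge P$ and $G_m$ holds, then no item of $V_{c_m}$ is ever queried, and the conditional error is at least $1/2$. The error is thus at least $\frac12(1/3-mR/N)$. $\square$

*Proof of Theorem 4.1.* Put

$$\delta'=\max\{\delta,1/k\},\qquad d'=\min\{d,\lfloor\sqrt{k\delta'}\rfloor\},\qquad \rho=\sqrt{k/\delta'}.$$

Then $\delta'\le1/8$, $d'\ge1$, $\rho\ge16$ and $d'\rho\le k$. We also have $d'\rho\ge\Lambda/2$. Indeed, if $\delta<1/k$, then $d'\rho=k$. Otherwise $\delta'=\delta$, and either $d'=d$ or $d'\ge\sqrt{k\delta}/2$.

Let $D=\lfloor\rho/16\rfloor$, $w=d'D$ and $m=\lfloor k/(2w)\rfloor$. Then

$$\Lambda/64\le w\le k/16,\qquad 4k/(9w)\le m\le k/2,\qquad mw+d'\le k.$$

By Proposition 3.2, $\mathcal I(d',D,m)$ is a $(k,d)$-instance that can be realized in $\mathbb R^{2d}$.

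Choose $s=8\delta'/(d'm)$. Then $d'ms\le1$ and $s\le18D/\rho^2\le1/(6D)$, so $N\ge2^{w/2}\ge2^{\Lambda/128}$. Lemma B.3(a) with $R=B+M$ gives $\delta'\ge4\delta'/3-mR/N$. Therefore

$$R\ge\frac{\delta'N}{3m}\ge\frac{2^{\Lambda/128}}{2k^2}.\qquad\square$$

*Proof of Theorem 4.2.* Put $\rho=\sqrt{k/(dP)}\ge8$, so that $\Gamma=d\rho=k/(P\rho)$. Let $D=\lfloor\rho/8\rfloor$, $w=dD$ and $m=\lfloor k/(2w)\rfloor$. Then $\Gamma/16\le w\le k/16$. As before, $4k/(9w)\le m\le k/2$, and $\mathcal I(d,D,m)$ is a $(k,d)$-instance.

Choose $s=4P/m$. Then $s\le9D/\rho^2\le1/(6D)$, so $N\ge2^{\Gamma/32}$. Lemma B.3(b) gives $1/8\ge1/6-m(B+M)/N$. Hence $B+M\ge N/(24m)\ge2^{\Gamma/32}/(12k)$. $\square$

*Proof of Theorem 4.3.* Let $D$ be the least positive integer with $2^D\ge72D^2R$. Then $D=O(\log R)$ and $2^D\le144D^2R$. Use $\mathcal I(1,D,1)$ with $k=D+1$ and $s=1/(3D^2)$, so that $N=2^{D-1}$.

Let the learner output a member of its final version space $W$. It can err only if $|W|\ge2$, so Lemma B.3(a) gives

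$$\mathbb P[|W|\ge2]\ge\frac1{18D^2}-\frac{2R}{2^D}\ge\frac1{36D^2}.$$

Since $f_{\rm GBS}=1-2^{-k}|W|$ and $\mathrm{OPT}_k=1-2^{-k}$, it follows that

$$\mathrm{OPT}_k-\mathbb E[f_{\rm GBS}]\ge\frac1{72D^22^D}=\Omega\Big(\frac1{R\log^4R}\Big).$$

As $\mathrm{OPT}_k\le1$, this proves the first statement.

For the converse, query an item whenever both parts into which it splits the version space have prior mass at least $1/B$. Each query removes mass at least $1/B$, so there are at most $B$ queries.

Fix the order. The possible final version spaces $W$ partition $\mathcal H$, and every item splits each such $W$ into parts of which the lighter has mass less than $1/B$. In any tree of depth at most $k$, following the heavier parts leads to a leaf that receives mass at least $p(W)-k/B$ from $W$. The expected mass of the tree's final version space is therefore at least

$$\sum_W\max\{p(W)-k/B,\,0\}^2\ge\sum_Wp(W)^2-\frac{2k}{B}.$$

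The sum $\sum_Wp(W)^2$ is the corresponding expectation for the stream-based learner. $\square$

## C Proofs of the Guarantees of the Algorithm

We use two published facts. Let $\mathcal H$ have VC dimension at most $d$, and let $F$ be a finite set of items. A *pattern* on $F$ is the restriction of a hypothesis to $F$.

**Lemma C.1** (Sauer [15]). *For every real $n\ge\max\{|F|,d\}$, there are at most $(\mathrm en/d)^d$ patterns on $F$.*

**Lemma C.2** (Haussler, Littlestone and Warmuth [11]). *Join two patterns on $F$ if they differ on exactly one item. The resulting graph has an orientation in which every out-degree is at most $d$.*

Fix a $(k,d)$-instance and $L\ge24d$. In the lemmas below, **$h^*$ is drawn from $\mu$**. Since $p\le2\mu$, the error under $p$ is at most twice the error under $\mu$.

Let $W_t$ be the version space of `ThresholdQuery` at time $t$. Given all arrival times and the answers up to time $t$, the distribution of $h^*$ is $\mu_{W_t}$. Call $h\in W$ *unresolved* if $\mu_W(h)<\mathrm e^{-L}$, and let $U(W)$ be the total $\mu_W$-mass of the unresolved hypotheses. Then

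$$\mathbb E[U(W_t)]=\mathbb P[\mu_{W_t}(h^*)<\mathrm e^{-L}].$$

This is nonincreasing in $t$, because $\mu_{W_t}(h^*)$ never decreases.

Fix an identifying decision tree of depth at most $k$ in which no path repeats an item. For a node $z$, let $\mu_W(z)$ be the mass of the hypotheses that reach it. Put $g(x)=x\min\{\ln(1/x),L\}$ with $g(0)=0$, and define

$$\Psi(W)=\frac1L\sum_z g(\mu_W(z))+\sum_{h\in W}\mu_W(h)\ln\frac1{\mu_W(h)}.$$

The root contributes zero to the first term, and each other level contributes at most one. The second term is at most $\ln|\mathcal H|$. Hence $0\le\Psi\le2k$.

If $q(v|W)\ge\theta$, let $\mathrm{drop}(v|W)$ be the expected decrease of $\Psi$ when $v$ is queried. Otherwise let it be zero. The function $g$ is concave, being the minimum of two concave functions. By Jensen's inequality, every summand of $\Psi$ contributes a nonnegative amount to $\mathrm{drop}(v|W)$.

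**Lemma C.3.** *For every nonempty $W\subseteq\mathcal H$,*

$$\sum_{v\in V}\mathrm{drop}(v|W)\ge\frac{L^2}{6144\,d}\Big(U(W)-3k\mathrm e^{-L/4}\Big).$$

*Proof.* Put $\ell=L/(24d)\ge1$. Call $v$ *balanced* if $q(v|W)\ge\mathrm e^{-\ell}$, and *skewed* otherwise. A skewed item has a unique minority label.

Querying a balanced item decreases the entropy term, in expectation, by the entropy of its label. This is at least $q(v|W)\ge\mathrm e^{-\ell}$. If there are at least $d\mathrm e^{2\ell}$ balanced items, the sum in the statement is at least $d\mathrm e^{\ell}\ge d\ell^2=L^2/(576d)$, and we are done. Assume there are fewer. By Lemma C.1, the number of patterns on the balanced items is at most

$$\mathrm e^{(2\ell+1)d}\le\mathrm e^{L/8}.\tag{2}$$

*Counting nodes of small score.* Consider a node $z$ of depth $b$ with $\mu_W(z)>0$. Call step $i\in\{1,\dots,b\}$ of its path *rare* if it queries a skewed item and takes the minority label. Define

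$$J(z)=\{b-i+1:\text{step }i\text{ is rare}\},\qquad \sigma(z)=\sum_{j\in J(z)}j.$$

We can reconstruct $z$ from $b$, $J(z)$, and the pattern on the balanced items of any hypothesis reaching $z$. Starting at the root, the pattern supplies the answers to balanced items and $J(z)$ supplies the others.

Let $S=L^2/256$ and $\beta=16/L$. The number of sets of positive integers whose sum is at most $S$ is bounded by

$$\mathrm e^{\beta S}\prod_{j\ge1}(1+\mathrm e^{-\beta j})\le\mathrm e^{\beta S+1/\beta}=\mathrm e^{L/8}.$$

Together with (2), this shows that at most $k\mathrm e^{L/4}$ internal nodes of positive mass have $\sigma(z)\le S$.

*Most unresolved mass has a large score.* For an unresolved $h$, let $z(h)$ be the last node on its path with mass at least $\mathrm e^{-L}$. This node is internal, because the leaf of $h$ has mass $\mu_W(h)$.

At most $k\mathrm e^{L/2}$ internal nodes have mass greater than $\mathrm e^{-L/2}$. For any node $z$, the hypotheses with $z(h)=z$ continue to children of mass less than $\mathrm e^{-L}$, so their total mass is at most $2\mathrm e^{-L}$. The unresolved $h$ with $\mu_W(z(h))>\mathrm e^{-L/2}$ thus have total mass at most $2k\mathrm e^{-L/2}$.

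By the count above, the unresolved $h$ with $\mu_W(z(h))\le\mathrm e^{-L/2}$ and $\sigma(z(h))\le S$ have total mass at most $k\mathrm e^{-L/4}$. Therefore

$$\sum_{h\text{ unresolved}}\mu_W(h)\,\sigma(z(h))\ge S\Big(U(W)-3k\mathrm e^{-L/4}\Big).\tag{3}$$

*Rare steps decrease the potential.* Suppose $x=\mu_W(z)\ge\mathrm e^{-L}$, and let $v$ be the item of a rare step on the path to $z$. Write $q=q(v|W)$. Every hypothesis reaching $z$ gives $v$ its minority label, so $q\ge x\ge\theta$. Querying $v$ changes the mass of $z$ to $x/q$ with probability $q$, and to zero otherwise. The expected decrease of $g(\mu_W(z))$ is

$$g(x)-q\,g(x/q)=x\ln(1/q)\ge x\ell.$$

Let $n(z)$ be the number of rare steps on the path to $z$. All other contributions are nonnegative, so

$$\sum_v\mathrm{drop}(v|W)\ge\frac\ell L\sum_{z:\ \mu_W(z)\ge\mathrm e^{-L}}\mu_W(z)\,n(z)\ge\frac\ell L\sum_{h\text{ unresolved}}\mu_W(h)\,\sigma(z(h)).$$

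For the last inequality, note that the sum of $n(z)$ along the path from the root to $z(h)$ equals $\sigma(z(h))$. Now apply (3) and $\ell S/L=L^2/(6144d)$. $\square$

The sum in Lemma C.3 includes items that may already have passed. The next proof handles this by deleting one arrival at a time.

**Lemma C.4.** *For every integer $1\le T\le P$,*

$$\int_0^T\mathbb E[U(W_t)]\,dt\le\frac{12288\,dk}{L^2}+3kT\mathrm e^{-L/4}.$$

*Proof.* Let $W_t^{v,r}$ be the version space at time $t$ when the arrival of $v$ in pass $r$ is deleted. This process is independent of $t_{v,r}$ and agrees with the true process before that time. The expected decrease of $\Psi$ at this arrival is therefore

$$\int_{r-1}^r\mathbb E[\mathrm{drop}(v|W_t^{v,r})]\,dt.$$

We always have $\mathrm{drop}(v|W_t)\le\mathrm{drop}(v|W_t^{v,r})$. Indeed, if $v$ has been queried by time $t$, then the left side is zero. Otherwise the deletion has had no effect, and the two sides are equal.

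Summing over all arrivals in the first $T$ passes gives

$$2k\ge\mathbb E[\Psi(W_0)-\Psi(W_T)]\ge\int_0^T\mathbb E\Big[\sum_v\mathrm{drop}(v|W_t)\Big]dt.$$

Lemma C.3 completes the proof. $\square$

Assign each arriving item a *recorded label*. This is the answer if the item is queried, and its current majority label if it is skipped. The minority label of a skipped item has posterior mass less than $\theta$. Since the posterior of $h^*$ never decreases,

$$\mu_{W_t}(h^*)\ge\mathrm e^{-L}\quad\Longrightarrow\quad\text{all labels recorded after time }t\text{ are correct.}\tag{4}$$

The algorithm outputs a hypothesis of maximum posterior probability. Its error under $\mu$ is thus no larger than that of any other guess based on the arrival times and the answers.

**Lemma C.5.** *Let $P=1$ and $\eta=\int_0^1\mathbb E[U(W_t)]\,dt$. The error under $\mu$ is at most $4d\eta+d\mathrm e^{-L}$.*

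*Proof.* For $F\subseteq V$ and a pattern $y$ of $W$ on $F$, let $\omega(y)$ be the largest $\mu_W$-mass of a hypothesis with that pattern. Define $\mathrm{acc}(W,F)=\sum_y\omega(y)$. This is the success probability of the best guess when the labels on $F$ are also revealed.

Let $F_t=\{v:t_{v,1}>t\}$, so that $\mathrm{acc}(W_0,F_0)=1$. Consider the arrival of $v\in F$ in state $(W,F)$. If $v$ is queried, the expectation of $\mathrm{acc}$ does not change, and we put $\mathrm{loss}(v|W,F)=0$. If $v$ is skipped, then $\mathrm{acc}$ decreases by

$$\mathrm{loss}(v|W,F)=\sum_{\{y,y'\}}\min\{\omega(y),\omega(y')\},$$

where the sum is over pairs of patterns that differ only on $v$. Each term is less than $\theta$, because one of its two patterns has the minority label.

Orient the pairs by Lemma C.2, applied to $W$, and charge each term to its tail. Since at most $\mathrm e^L$ hypotheses are not unresolved, we obtain

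$$\sum_{v\in F}\mathrm{loss}(v|W,F)\le d\sum_{h\in W}\min\{\mu_W(h),\theta\}\le d\big(U(W)+\mathrm e^{-L}\big).\tag{5}$$

The pair $(W_t^{v,1},F_t\cup\{v\})$ is independent of $t_{v,1}$. It equals $(W_t,F_t)$ on the event $v\in F_t$, which has probability $1-t$. Hence

$$\begin{aligned}
1-\mathbb E[\mathrm{acc}(W_{1/2},F_{1/2})]
&=\sum_v\int_0^{1/2}\mathbb E\big[\mathrm{loss}(v|W_t^{v,1},F_t\cup\{v\})\big]\,dt\\
&=\int_0^{1/2}\frac1{1-t}\,\mathbb E\Big[\sum_{v\in F_t}\mathrm{loss}(v|W_t,F_t)\Big]dt\\
&\le2d\eta+d\mathrm e^{-L},
\end{aligned}$$

where the last line uses (5).

Now consider the guess that treats the recorded labels on $F_{1/2}$ as true and chooses the most probable consistent member of $W_{1/2}$, if there is one. By (4), some of these labels are wrong with probability at most $\mathbb E[U(W_{1/2})]$. By monotonicity, this is at most $2\eta$. The guess therefore has error at most $(2d+2)\eta+d\mathrm e^{-L}$, and the algorithm does at least as well. $\square$

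*Proof of Theorem 4.4.* Each query removes at least one hypothesis and multiplies $\mu(W)$ by at most $1-\theta$. Also $\mu(W)\ge\mu(h^*)\ge2^{-k-1}$ at all times. The number of queries is thus at most

$$\min\{2^k,\ (k+1)\mathrm e^{2L}\},$$

which gives both stated query bounds.

(a) We have $L\ge24d$. By Lemmas C.4 and C.5 and the inequality $\mathrm e^{-L/4}\le16/L^2$, the error under $\mu$ is at most

$$\frac{49152\,d^2k}{L^2}+13dk\,\mathrm e^{-L/4}\le\frac{50000\,d^2k}{L^2}\le\frac\delta2.$$

The error under $p$ is therefore at most $\delta$.

(b) Since $\Gamma\ge8d$, we again have $L\ge24d$. If $\mu_{W_{P-1}}(h^*)\ge\mathrm e^{-L}$, then by (4) the last pass records the correct label of every item, and these labels determine $h^*$. By monotonicity and Lemma C.4 with $T=P-1$, the error under $\mu$ is at most

$$\mathbb E[U(W_{P-1})]\le\frac{12288\,dk}{(P-1)L^2}+3k\mathrm e^{-L/4}\le\frac{24576}{900^2}+\frac1{32}<\frac1{16}.$$

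The error under $p$ is therefore at most $1/8$. $\square$
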